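# Aggregates That Are Independent of Their Determinants

Claude

*Autonomous unpublished manuscript*

In work on ill-defined variables, an aggregate is assumed to be probabilistically dependent on its determinants. Here, we ask whether the aggregation rule can guarantee such a dependence. Suppose that each of $n$ determinants can, on its own, set the aggregate to any of $m$ values. If $mk^2<n$, we construct a distribution under which the aggregate takes all these values and is independent of every set of $k$ determinants. As a condition covering all such rules, this is exact for $k=1$ and optimal up to a factor of 16 in general. For sums of real variables with no moment restrictions, we characterize all possible patterns of such independencies. We also show that a nonconstant exact sum of determinants with additive shocks always depends on one of them.

**1. The Problem of Silent Determinants.** A variable may be a function of other variables and yet be independent of each of them. Here is an example, adapted from Puccetti et al. (2017, example 2.6). A government's deficit is the sum of two expenditures minus its revenue. Let $Z$ take the value $j=0,1,\dots$ with probability $2^{-j-1}$, and let revenue be $2^{Z+1}$. A coin toss selects one of two regimes. In the first, both expenditures equal $2^Z$, and the deficit is 0. In the second, one expenditure, chosen at random, equals $2^{Z+1}$ and the other equals 1, so the deficit is 1. Each of the three items has the same distribution in both regimes. Hence, none of them carries any information about the deficit.

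Casini, Moneta, and Capasso (2021) study causal models with deterministic assignments $I:=f(X_1,\dots,X_n)$, where the $X_i$ are called the *determinants* of $I$. A manipulation of $I$ can be carried out in many ways, and may therefore be ambiguous (Spirtes and Scheines 2004). To detect the resulting "ill-defined" variables, they assume that determinism induces dependencies:

> **(DD)** $I\not\perp\!\!\!\perp X_i$ for every determinant $X_i$ of $I$.

They observe that DD fails only through cancellation. This leaves open how much can cancel. The researcher usually knows $f$, since it is the definition of the aggregate. Does this knowledge guarantee that $I$ depends on at least one determinant, or at least on some small group of them?

We show that it does not, whenever there are at least three determinants and the aggregate can be manipulated through any single one of them. The size of the groups that can be hidden, whatever the rule, is of order $\sqrt n$. We then give a complete answer for sums. All proofs are in the appendix.

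**2. Causal Search with Silent Determinants.** Write $[n]=\{1,\dots,n\}$ and $X_A=(X_i)_{i\in A}$.

> **Silent set** A set $A\subseteq[n]$ is *silent* if and only if $I\perp\!\!\!\perp X_A$.

Subsets of silent sets are silent. If all singletons are silent, a constraint-based algorithm (Spirtes, Glymour, and Scheines 2000) deletes every edge between $I$ and its determinants. Moreover, $I$ is independent of any effect that is produced by a silent set together with a shock of its own. Without DD, then, independence from the other observed variables no longer certifies that $I$ is well-defined, as it does in clause i of Casini et al.'s proposition 3.

The closest earlier results concern sums. If the summands have finite means and are all silent, then $I=\sum_i\mathbb E[X_i\mid I]=\sum_i\mathbb E X_i$ is constant. Without finite means, Simons (1977) showed that the marginal distributions determine the expectation of a sum of two terms but not of three. Puccetti et al. (2017) proved that $n$ standard Cauchy variables can add up to any constant of absolute value at most $n\log(n-1)/\pi$. Randomizing that constant makes all singletons silent when $n\ge3$. Recently, Whitmeyer (2026) showed that $\lceil n/2\rceil$ is the least $k$ for which the $k$-dimensional marginals determine the expectation of a sum, whenever it exists.

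For other functions, the closest results come from complexity theory. Nisan and Szegedy (1994) used Markov's polynomial inequality to show that a Boolean function that is sensitive to all $n$ arguments at one point has approximate degree at least of order $\sqrt n$. By the duality of Bogdanov et al. (2016), such a function has different expectations under two distributions with the same low-order marginals.

Silence asks for more than different expectations. It requires distributions with the same low-order marginals, under each of which $f$ is *constant*. For instance, disjunction has a fully sensitive point, but a nonconstant disjunction always depends on one of its disjuncts. Below we borrow Nisan and Szegedy's use of Markov's inequality, and we add an iteration that removes the error altogether.

**3. Steerable Aggregates.** Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ be a product of measurable spaces, let $f:\mathcal X\to\mathbb R$ be measurable, and let $\Sigma$ be a set of $m\ge2$ real numbers.

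> **Steerable rule** The rule $f$ is *steerable* to $\Sigma$ if and only if, for each $s\in\Sigma$ and $i\in[n]$, there is a measurable map $y_{i,s}:\mathcal X\to\mathcal X_i$ such that replacing the $i$th coordinate of any $x$ by $y_{i,s}(x)$ gives a point at which $f=s$.

In other words, the manipulation "set $I$ to $s$" can always be carried out through any one determinant. For instance, sums of real variables and products of positive variables are steerable to any finite subset of their range. So is every continuous function on $\mathbb R^n$ that is strictly monotone and onto $\mathbb R$ in each argument. By contrast, a maximum is not steerable, nor is a sum of variables confined to nonnegative values.

For finite signed measures on $\mathcal X$, write $\mu\equiv_k\mu'$ if they have the same marginal on every set of at most $k$ coordinates. Our main result says that a steerable rule places almost no constraint on these marginals.

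> **Proposition 1: Sufficient condition for silence** Let $f$ be steerable to a set $\Sigma$ of $m$ values, let $k\ge1$, and assume $\varepsilon:=mk^2/n<1$. For each $s\in\Sigma$, let $\nu_s$ be any probability distribution on $\mathcal X$. Then there are probability distributions $\Pr_s$, concentrated on $\{f=s\}$, and a single probability distribution $\nu$, such that
> $$\Pr\nolimits_s\equiv_k(1-\varepsilon)\nu_s+\varepsilon\nu\qquad\text{for all }s\in\Sigma .$$
> In particular, $I$ can have any prescribed distribution on $\Sigma$ while all sets of at most $k$ determinants are silent.

For instance, with three determinants, every steerable rule admits a two-valued aggregate that is independent of each determinant. With a million determinants, every rule steerable to ten values admits a ten-valued aggregate that is independent of any hundred of them. In that case, the joint distribution of any hundred determinants can be prescribed at will, up to a contamination of 10%.

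The freedom to choose different $\nu_s$ also allows one to reverse dependencies. Let $f$ be steerable and increasing on $\mathbb R^n$, let $m<n$, and let $\nu_s$ be the point mass at $(-s,\dots,-s)$. Then each determinant is stochastically *smaller* when the aggregate is larger.

The idea of the proof is as follows. Steering $I$ through a randomly chosen determinant disturbs any $k$ determinants only slightly. On $k$-dimensional marginals, this disturbance equals a signed measure of small mass. One can compensate for it by adding positive measures, whose own disturbances are smaller still, and so on. The condition $mk^2<n$ makes this series converge. It might look like an artifact of the method, but it is not.

> **Proposition 2: Optimality of the condition** Let $n,m\ge2$ and $k\ge1$. Assume (i) $mk^2\ge16n$, or (ii) $k=1$ and $m\ge n$. Then there is a rule with exactly $m$ values, steerable to all of them, with the following property. Under every distribution that gives all $m$ values positive probability, some set of at most $k$ determinants is not silent. In case i, each determinant has finitely many values.

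For instance, let $k^*(n)$ be the largest $k$ such that every steerable two-valued rule admits a nonconstant aggregate with all sets of size $k$ silent. Propositions 1 and 2 give
$$\sqrt{n/2}-1\le k^*(n)<\sqrt{8n}.$$
For single determinants the answer is exact. Every steerable $m$-valued rule admits an aggregate that takes all $m$ values and is independent of each determinant, if and only if $m<n$.

**4. Sums.** The rules in proposition 2 are artificial, and particular rules may allow much more silence than proposition 1 provides. We now treat the sum $I=X_1+\dots+X_n$ of real determinants, $n\ge2$.

> **Proposition 3: The silent sets of a sum** Let $\Delta$ be a family of subsets of $[n]$ that contains $\emptyset$ and is closed under taking subsets. Then $\Delta$ is the family of all silent sets of some nonconstant sum if and only if
> $$A\cup A'\ne[n]\quad\text{for all }A,A'\in\Delta. \tag{1}$$
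> If (1) holds, the sum can have any bounded nonconstant distribution. If that distribution is on the integers, the determinants can be integer valued. Conversely, a sum for which all singletons are silent is bounded.

For instance, a uniformly distributed sum of five determinants can be independent of every pair of them. A sum of four can be independent of each pair among the first three and also of the fourth. In general, all sets of fewer than $n/2$ determinants can be silent at once, but not all sets of $\lceil n/2\rceil$.

The threshold $n/2$ is the one that Whitmeyer (2026) found for expectations, and the case of singletons follows from Puccetti et al. (2017). Proposition 3 gives full independence, for every bounded distribution of the sum and every admissible family. Condition (1) is known in cryptography as the $Q^2$ condition (Hirt and Maurer 2000).

So far, we have placed no restriction on the mechanisms that generate the determinants. Casini et al. restrict their attention to acyclic models with independent additive shocks. For exact sums, this restriction secures a part of DD, with no assumption about moments or faithfulness.

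> **Proposition 4: Additive shocks** In an acyclic model with independent shocks, let each determinant have an assignment $X_i:=f_i(\mathbf{Par}_i)+S_i$, with $S_i$ nonconstant. If $I=X_1+\dots+X_n$ is nonconstant, then $I\not\perp\!\!\!\perp X_i$ for some $i$.

This protection is lost when the figures are rounded before they are aggregated. Take any rule $f$ on $\mathbb Z^n$ and any integer-valued $X$ supplied by proposition 1 or 3. Let a common cause $U$ encode the value of $X$, so that $X_i=g_i(U)$, and put
$$W_i:=g_i(U)+S_i,\qquad I:=f(\lfloor W_1\rfloor,\dots,\lfloor W_n\rfloor),$$
with independent shocks $S_i$ uniform on $[0,1)$. This model has additive shocks, and $I$ has the same silent sets among the $W_i$ as among the $X_i$.

Suppose further that $X_1$ is nonconstant and silent, and add an effect $Y:=W_1+S_Y$. The shocks common to $I$ and $Y$ are those of $U$ and $W_1$, and $I$ screens off neither from $Y$. So $I$ is ill-defined in $\{I,Y\}$ in the sense of Casini et al., although $I\perp\!\!\!\perp Y$.

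**5. Conclusion.** We asked whether the definition of an aggregate guarantees that it depends on its determinants. For steerable rules with at least three determinants, it does not. Every such rule allows all groups up to a size of order $\sqrt n$ to be silent, and this order cannot be improved. Sums allow exactly those families of silent sets in which no two sets cover all determinants. Our distributions are finely tuned, so they do not show that DD typically fails. They show that its justification must come from the distribution or the mechanisms, as with finite means or additive shocks in the case of exact sums. We have not determined the best constant between 1 and 16, nor whether some monotone steerable rule allows less silence than the sum.

## Appendix

**Proof of Proposition 1.** *Step 1: An interpolation formula.* Let $t_r=(1-\cos(r\pi/k))/2$ for $r=0,\dots,k$, so that $0=t_0<\dots<t_k=1$. Let $a_r$ be the derivative at 0 of the $r$th Lagrange basis polynomial for these nodes. Every polynomial $q$ of degree at most $k$ satisfies
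$$q'(0)=\sum_{r=0}^k a_r\,q(t_r). \tag{2}$$
We have $a_0=-\sum_{j\ge1}1/t_j$ and, for $r\ge1$,
$$a_r=\frac1{t_r}\prod_{j\ne0,r}\frac{t_j}{t_j-t_r}.$$
Hence $a_r$ has sign $(-1)^{r+1}$ for all $r$. Let $T_k$ be the Chebyshev polynomial, and apply (2) to $q(t)=-T_k(1-2t)$. Since $q(t_r)=(-1)^{r+1}$ and $q'(0)=2k^2$, we get $\sum_r|a_r|=2k^2$. Applying (2) to a constant gives $\sum_ra_r=0$. So the positive $a_r$ add up to $k^2$, and the negative ones to $-k^2$.

*Step 2: The disturbance caused by steering.* Fix $s\in\Sigma$ and $x\in\mathcal X$. Let $x^i$ be $x$ with its $i$th coordinate replaced by $y_{i,s}(x)$. Let $\pi_t$ be the distribution of the point obtained from $x$ by replacing each coordinate $x_i$ by $y_{i,s}(x)$, independently, with probability $t$. Define
$$K_s(x,\cdot)=\frac1n\sum_i\delta_{x^i},\qquad R_s^{\pm}(x,\cdot)=\frac1n\sum_r\max(\pm a_r,0)\,\pi_{t_r}.$$
These are nonnegative measurable kernels. The kernel $K_s$ has mass 1 and is concentrated on $\{f=s\}$. Each of $R_s^+$ and $R_s^-$ has mass $k^2/n$.

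Let $F$ be a bounded measurable function of at most $k$ coordinates. Then $q(t)=\int F\,d\pi_t$ is a polynomial of degree at most $k$, and $q'(0)=\sum_i\big(F(x^i)-F(x)\big)$. Insert this in (2), divide by $n$, and integrate over $x$. For every finite measure $\mu$, we obtain
$$K_s\mu\equiv_k\mu+R_s^+\mu-R_s^-\mu, \tag{3}$$
where $K\mu=\int K(x,\cdot)\,\mu(dx)$.

*Step 3: Compensation.* Define nonnegative measures by $\mu_s^{(0)}=\nu_s$ and
$$\mu_s^{(j+1)}=R_s^-\mu_s^{(j)}+\sum_{s'\ne s}R_{s'}^+\mu_{s'}^{(j)}.$$
The right side has $m$ terms, so by induction each $\mu_s^{(j)}$ has mass $\varepsilon^j$. Thus $\mu_s=\sum_j\mu_s^{(j)}$ has mass $1/(1-\varepsilon)$ and satisfies
$$\mu_s=\nu_s+R_s^-\mu_s+\sum_{s'\ne s}R_{s'}^+\mu_{s'}.$$
Substituting this for the first term on the right of (3), with $\mu=\mu_s$, gives
$$K_s\mu_s\equiv_k\nu_s+\sum_{s'\in\Sigma}R_{s'}^+\mu_{s'}.$$
The last sum does not depend on $s$ and has mass $\varepsilon/(1-\varepsilon)$. Let $\nu$ be its normalization, and put $\Pr_s=(1-\varepsilon)K_s\mu_s$. This proves the first claim.

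For the second claim, take all $\nu_s$ equal. Draw $s$ from the prescribed distribution, and then draw $X$ from $\Pr_s$. We have $I=s$, and for $|A|\le k$ the conditional distribution of $X_A$ does not depend on $s$. QED

**Proof of Proposition 2.** Let $\Sigma=\{1,\dots,m\}$. The value $x_i$ of determinant $i$ includes a vote $v_i\in\Sigma$ and a bit $b_{ij}$ for each $j\ne i$. For $i<j$, say that $i$ beats $j$ if $b_{ij}=b_{ji}$, and that $j$ beats $i$ otherwise. Let $c_j(x)$ be the number of determinants that beat $j$. Call $j$ the *winner* if $c_j=0$. There is at most one winner, and any determinant can become the winner by changing its own bits.

We will construct bounded measurable functions $H_1,\dots,H_m$ on $\mathcal X$ with three properties.

(a) Each $H_s$ is a finite sum of bounded functions of at most $k$ coordinates.

(b) $\sum_sH_s=0$.

(c) For each $x$, $i$, and $s$, coordinate $i$ can be changed, measurably in $x$, so that $i$ is the winner, $v_i=s$, and $H_s>0$.

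These suffice. Put $f(x)=v_w$ if there is a winner $w$ and $H_{v_w}(x)>0$. Otherwise, let $f(x)$ be the least $s$ that maximizes $H_s(x)$. By c, the rule $f$ is steerable to $\Sigma$. By b, we have $H_{f(x)}(x)\ge0$. The inequality is strict when $f(x)\ne1$, because a maximum of zero forces all $H_s(x)$ to vanish.

Now suppose that all $m$ values have positive probability and that all sets of size at most $k$ are silent. By a, $\mathbb E[H_s\mid I=s]=\mathbb EH_s$. By b, these numbers add up to zero. But all are nonnegative, and those with $s\ne1$ are positive, a contradiction.

*Case i.* Let $x_i$ consist of the vote and the bits only, and let $d=\lceil k/2\rceil$. The Jackson kernel
$$p(n\sin^2\theta)=\left(\frac{\sin d\theta}{d\sin\theta}\right)^4$$
defines a polynomial $p$ of degree $2(d-1)\le k-1$ with $p(0)=1$. Since $n/d^2\le4n/k^2\le m/4$, we have
$$0\le p(c)\le\min\{1,(m/(4c))^2\}\qquad\text{for }0<c\le n.$$
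Put
$$H_s(x)=\sum_{j=1}^n p(c_j(x))\left(\mathbf 1\{v_j=s\}-\frac1m\right).$$
Property b is immediate. Property a holds because $c_j$ is a sum of functions of the pairs $(x_i,x_j)$. Each term in the expansion of $p(c_j)$ therefore involves $x_j$ and at most $k-1$ other coordinates.

For c, suppose that there is a winner, with vote $s$. Order the determinants by increasing $c_j$, and consider those in places $2,\dots,r$. They suffer $\binom{r-1}2$ defeats among themselves, and each also loses to the winner. So the one in place $r\ge2$ has $c_j\ge(r-2)/2+1=r/2$. Using $m\ge2$ for the first place, we get
$$\sum_jp(c_j)\le\sum_{r=1}^n\min\{1,(m/(2r))^2\}<\int_0^\infty\min\{1,(m/(2r))^2\}\,dr=m.$$
Since $p\ge0$ and the winner contributes $p(0)=1$, it follows that $H_s\ge1-\frac1m\sum_jp(c_j)>0$.

*Case ii.* Let $x_i$ also include a probability vector $(u_{i,1},\dots,u_{i,m})$ with positive entries, and put $H_s=\sum_iu_{i,s}-n/m$. Properties a and b are immediate. For c, make $i$ the winner with vote $s$. Set $u_{i,s}=1-\frac12\min\{1,\sum_{j\ne i}u_{j,s}\}$, and divide the remainder equally among the other entries. Then $\sum_ju_{j,s}>1\ge n/m$. QED

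The proof of proposition 3 uses the following lemma, which is an instance of the usual construction of stable distributions as limits of compound Poisson distributions.

> **Lemma** Let $P$ be a homogeneous cubic polynomial on $\mathbb R^d$, $d\ge1$. There is $C>0$ such that, for all $s\in[-1,1]$, the function $\exp(-C|\eta|+isP(\eta)/|\eta|^2)$, with value 1 at $\eta=0$, is a characteristic function.

**Proof of the Lemma.** Let $\gamma$ be the standard normal density, and define the polynomial $h$ by $h\gamma=P(\partial)\gamma$. Then
$$\int e^{i\eta\cdot x}h\gamma\,dx=iP(\eta)e^{-|\eta|^2/2},$$
and in particular $\int h\gamma\,dx=0$. Choose $c>0$ such that $w(x):=c(1+|x|^4)\ge|h(x)|$ for all $x$. For $\delta>0$ and $|s|\le1$, we have $w+sh\ge0$, so
$$\exp\int_\delta^\infty\!\!\int(e^{ir\eta\cdot x}-1)(w+sh)\gamma\,dx\,\frac{dr}{r^2}$$
is a compound Poisson characteristic function.

Let $\delta\to0$. The part of the exponent involving $h$ equals $is\int_\delta^\infty rP(\eta)e^{-r^2|\eta|^2/2}dr$, which tends to $isP(\eta)/|\eta|^2$. The part involving $w$ is real by symmetry. It tends to $-\frac\pi2\int|\eta\cdot x|\,w\gamma\,dx$, which equals $-C|\eta|$ by rotation invariance. The limit is continuous at 0, so Lévy's continuity theorem applies. QED

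**Proof of Proposition 3.** *Step 1: Necessity.* Suppose that $A$ and $A'$ are silent and cover $[n]$. Then $U=\sum_{i\in A}X_i$ and $V=\sum_{i\notin A}X_i$ are each independent of $I$. From $V=I-U$ and $U=I-V$, the characteristic functions satisfy $|\phi_V|=|\phi_I||\phi_U|$ and $|\phi_U|=|\phi_I||\phi_V|$. Hence $|\phi_I|=1$ near 0, and $I$ is constant.

Next, suppose that all singletons are silent. Choose $t$ with $\sum_i\Pr(|X_i|>t)<1$. On the event $|I|>nt$, some $|X_i|$ exceeds $t$. If this event had positive probability, conditioning on it would give $\sum_i\Pr(|X_i|>t)\ge1$. So $I$ is bounded.

*Step 2: A location function.* Let $\mathcal B$ be a nonempty family of nonempty subsets of $[n]$, any two of which intersect. Write $\mathbf 1=(1,\dots,1)$. We construct real functions $\Psi\ge0$ and $M$ on $\mathbb R^n$, positively homogeneous of degree 1, with the following properties.

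(a) $\exp(-\Psi+isM)$ is a characteristic function for each $s\in[-1,1]$.

(b) $\Psi(\xi+t\mathbf 1)=\Psi(\xi)$ and $M(\xi+t\mathbf 1)=M(\xi)+t$.

(c) If all coordinates of $\xi$ in some $B\in\mathcal B$ equal $c$, then $M(\xi)=c$.

For $B\in\mathcal B$, let $\ell_B(\xi)$ be the mean of the $\xi_i$ over $B$, and let $q_B(\xi)=\sum_{i\in B}(\xi_i-\ell_B(\xi))^2$. For nonempty $\mathcal T\subseteq\mathcal B$, put
$$Q_{\mathcal T}=\sum_{B\in\mathcal T}q_B,\qquad M_{\mathcal T}=\frac{\sum_{B\in\mathcal T}q_B\,\ell_B}{Q_{\mathcal T}}.$$
If $Q_{\mathcal T}(\xi)=0$, then $\xi$ is constant on each $B\in\mathcal T$. These constants agree because the sets intersect, and we define $M_{\mathcal T}(\xi)$ to be their common value.

Fix $B_0\in\mathcal T$, and write $Q_{\mathcal T}(\xi)=|L\xi|^2$ with $L$ linear onto $\mathbb R^d$. For $B\in\mathcal T$ and $i\in B$, the linear forms $\xi_i-\ell_B$ and $\ell_B-\ell_{B_0}$ vanish on $\ker L$. They are therefore linear functions of $L\xi$, and
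$$M_{\mathcal T}(\xi)=\ell_{B_0}(\xi)+P(L\xi)/|L\xi|^2$$
for a homogeneous cubic $P$, the last term being zero on $\ker L$. By the lemma, there is $C_{\mathcal T}>0$ such that $\exp(-C_{\mathcal T}\sqrt{Q_{\mathcal T}}+isM_{\mathcal T})$ is a characteristic function for all $|s|\le1$. This is trivial if $d=0$. Define
$$\Psi=\sum_{\mathcal T}C_{\mathcal T}\sqrt{Q_{\mathcal T}},\qquad M=\sum_{\mathcal T}(-1)^{|\mathcal T|+1}M_{\mathcal T},$$
summing over all nonempty $\mathcal T\subseteq\mathcal B$.

Property a holds because products of characteristic functions are characteristic functions. Property b holds because $Q_{\mathcal T}$ is unchanged by adding $t\mathbf 1$, each $M_{\mathcal T}$ increases by $t$, and the signs add up to 1. For c, note that $q_B(\xi)=0$. Hence $M_{\mathcal T\cup\{B\}}(\xi)=M_{\mathcal T}(\xi)$ for every nonempty $\mathcal T$ not containing $B$. These terms cancel in pairs, leaving $M_{\{B\}}(\xi)=c$.

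*Step 3: The exact family.* Assume (1), and let $\mathcal B$ consist of the complements of the members of $\Delta$. These are nonempty and intersect pairwise. Each $A\notin\Delta$ meets every member of $\mathcal B$, since $\Delta$ is closed under subsets. Apply step 2 to $\mathcal B\cup\{A\}$, obtaining $\Psi_A$ and $M_A$. By c, we have $M_A(\mathbf 1_A)=1$, where $\mathbf 1_A$ is the indicator vector of $A$.

For positive weights $\lambda_A$ adding up to 1, put $\Psi=\sum_{A\notin\Delta}\lambda_A\Psi_A$ and $M=\sum_{A\notin\Delta}\lambda_AM_A$. By homogeneity, a–c hold for this pair and the family $\mathcal B$. For each $A\notin\Delta$, the number $M(\mathbf 1_A)$ is a nonzero linear form in the weights. So the weights can be chosen to make $M(\mathbf 1_A)\ne0$ for all $A\notin\Delta$.

Let the prescribed distribution be supported in $[-R,R]$. By a and homogeneity,
$$\phi_s=\exp(-R\Psi+isM)$$
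is a characteristic function for $|s|\le R$. Draw $s$ from the prescribed distribution, and then draw $X$ with characteristic function $\phi_s$. By b, $\phi_s(t\mathbf 1)=e^{ist}$, so $I=s$.

If $A\in\Delta$ and $\xi$ vanishes outside $A$, then $M(\xi)=0$ by c. Hence $\phi_s(\xi)$ does not depend on $s$, and $A$ is silent. If $A\notin\Delta$ and $t>0$ is small, then $s\mapsto\phi_s(t\mathbf 1_A)$ is injective on $[-R,R]$. Since $I$ is nonconstant, $A$ is not silent.

*Step 4: Integer values.* Let $s$ be an integer with $|s|\le R$, and put
$$\psi_s(\xi)=\phi_s(\xi)\prod_{i<n}\max\{0,1-|\xi_i-\xi_n|\},\qquad \chi_s(\xi)=\sum_{z\in\mathbb Z^{n-1}\times\{0\}}\psi_s(\xi+2\pi z).$$
The triangle function is a characteristic function, so $\psi_s$ is one too. On the hyperplane $\xi_n=0$, it has compact support, so it is the transform of a continuous density $\rho_s\ge0$ on $\mathbb R^{n-1}$. On that hyperplane, $\chi_s$ is continuous and periodic, its Fourier coefficients are the values of $\rho_s$ at the integer points, and $\chi_s(0)=1$. By Fejér's theorem, these values add up to 1, and they define an integer vector $(X_1,\dots,X_{n-1})$. Put $X_n=s-\sum_{i<n}X_i$. By b, the characteristic function of $X$ is
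$$e^{is\xi_n}\chi_s(\xi-\xi_n\mathbf 1)=\chi_s(\xi).$$

Let $\xi$ vanish outside $A\in\Delta$. In any nonzero term of $\chi_s(\xi)$, the coordinates of $\xi+2\pi z$ differ from one another by less than 2. So $z$ is constant on the complement of $A$. By c, $M(\xi+2\pi z)\in2\pi\mathbb Z$, and the term does not depend on the integer $s$. Thus $A$ is silent. Near the origin, $\chi_s$ equals $\phi_s$ times a positive factor that does not depend on $s$. So the sets outside $\Delta$ remain nonsilent. QED

**Proof of Proposition 4.** Suppose that all singletons are silent. By proposition 3, $I$ is bounded. By acyclicity, some determinant $X_j$ has no other determinant among its descendants. Write $S=S_j$. Then $I=U+S$ and $X_j=V+S$, where $(U,V)$ is independent of $S$. Since $U+S$ is a bounded sum of independent variables, $U$ and $S$ are both bounded.

The function $\mathbb Ee^{zS}$ is entire and of exponential type. If it had no zero, Hadamard's factorization theorem would make it equal to $e^{az}$, and $S$ would be constant. So it has a zero $z_0\in\mathbb C$. For complex $z$ and real $t$, the two independencies give
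$$\mathbb Ee^{zI}\;\mathbb Ee^{itX_j}=\mathbb Ee^{zI+itX_j}=\mathbb Ee^{zU+itV}\;\mathbb Ee^{(z+it)S}.$$
Take $z=z_0-it$, so that the right side vanishes. For small $t$, we have $\mathbb Ee^{itX_j}\ne0$. Hence the entire function $\mathbb Ee^{zI}$ vanishes on a line segment, and therefore everywhere. This contradicts its value 1 at $z=0$. QED
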